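# Pilot Tolerance of L-PASSO: A Short Proof, with the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh, Gupta and Ghosh (2026) proved that two-stage L-PASSO, least squares with the penalty $\zeta_n\sum_j\log(1+|\beta_j|/\tau_j)$, selects the true model even if relevant inputs receive pilot weights $\tau_j$ as small as $\exp\{-o(1/\zeta_n)\}$. We give a simpler proof, with the same conditions on the weights and the same rate. A one-line consequence of Bernoulli's inequality shows that a small weight only reduces the curvature in the basic least-squares inequality, by an amount of order $\zeta_n\log(1/\tau_j)$. One comparison with the true coefficients then gives the rate, with no preliminary consistency or localization step, and one derivative gives the support. We also derive the two converse results, for L-PASSO and for the adaptive LASSO, from a single tangent-line bound. Finally, the new proof identifies the exact value of $\zeta_n\log(1/\tau_j)$ at which a single input with a small weight is lost.

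## 1. Introduction

The adaptive LASSO (Zou, 2006) penalizes $\zeta_n\sum_j|\beta_j|/\tau_j$, where the weights $\tau_j$ come from a pilot fit. It loses a relevant input if the pilot makes that input's weight much smaller than $\zeta_n$. Ghosh, Gupta and Ghosh (2026), henceforth GGG, put the same weights into the log-sum penalty (Candès, Wakin and Boyd, 2008). Their estimator, two-stage L-PASSO, is

$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}Q_2(\beta),\qquad Q_2(\beta)=\frac1{2n}\|y-X\beta\|^2+\zeta_n\sum_{j=1}^p\log\Big(1+\frac{|\beta_j|}{\tau_j}\Big).\tag{1}$$

Their main result, Theorem 6.1, gives selection consistency and the rate $n^{-1/2}+\zeta_n$ with only a logarithmic condition on the relevant weights.

The difficulty is that the penalty has slope $\zeta_n/\tau_j$ at zero, which can be huge. GGG therefore first prove consistency, to keep the relevant estimates away from zero. They then return to the basic inequality with a local Lipschitz bound to get the rate. Last, they exclude each irrelevant input by comparing $\widehat\beta$ with the fit that deletes it. This is the only earlier proof we know. This paper uses instead a bound on the penalty that holds on the whole real line, so the estimator never has to be localized.

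**Contributions.**

1. *A global bound (Section 2).* A relative change $d$ in a nonzero coefficient lowers its log penalty by at most $d$ plus $d^2$ times that penalty. The weight appears only in the quadratic term.
2. *Pilot tolerance (Section 3), the main result.* The bound gives a short, self-contained proof of Theorem 6.1 of GGG at full strength.
3. *Sharpness (Section 4).* One argument, with no cases, proves both converse results of GGG (their Propositions 6.2 and 6.3). For a single small weight we also find the exact threshold, $\zeta_n\log(1/\tau_j)=\beta_j^{*2}/\{2(C^{-1})_{jj}\}$, where $C$ is the limiting Gram matrix.

**Relation to concave-penalty theory.** Absorbing the concavity of a penalty into the curvature of the loss is an established idea (Zhang, 2010; Loh and Wainwright, 2015). In its usual form it charges the largest concavity, here $\zeta_n/\tau_j^2$, which may diverge. Our bound is anchored at the true coefficient, and its charge grows only logarithmically in $1/\tau_j$. Zhang and Zhang (2012) and Pan and Zhang (2013) bound the error of global minimizers for very concave penalties, but with one penalty common to all coordinates.

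**Closely related work.** Theorem 3.1 is due to GGG, as is Corollary 4.2 apart from the removal of a boundedness condition. The comparison of orders that ends the proof of Theorem 3.1 is also theirs. Excluding irrelevant inputs through the first-order condition is the classical argument of Fan and Li (2001) and Zou (2006). Bounding the penalty's slope through the objective at a reference point, as in Proposition 4.1, appears in Chen, Xu and Ye (2010) and in the proof of Theorem 7.4 of GGG. The new ingredient in the main proof is Lemma 2.2.

**General Notation.** The model is $y=X\beta^*+\varepsilon$. The supports of $\beta^*$ and $\widehat\beta$ are $S$ and $\widehat S$, and $N=S^c$. Put

$$\widehat\Sigma=X^\top X/n,\qquad z=X^\top\varepsilon/n,\qquad L_n(\beta)=\|y-X\beta\|^2/(2n),\qquad \rho_\tau(t)=\log(1+|t|/\tau).$$

The weights $\tau_j>0$ and the tuning value $\zeta_n>0$ may depend on the data in any way. Let $\underline\tau_n=\min_{j\in S}\tau_j$ and $\bar\tau_n=\max_{k\in N}\tau_k$, read as $1$ and $0$ respectively if the index set is empty. Limits of random quantities are in probability. For random $B_n>0$, $O_p(B_n)$ means $B_nO_p(1)$, and likewise for $o_p$.

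## 2. The estimator and a bound on its penalty

**Assumption 2.1.** The dimension $p$ and the vector $\beta^*$ are fixed, $\widehat\Sigma\to C\succ0$, $z=O_p(n^{-1/2})$ and $\|\varepsilon\|^2=O_p(n)$.

This is implied by Assumption 4.1 of GGG, whose i.i.d. errors with mean zero and variance $\sigma^2$ give $\mathbb E\|z\|^2=\sigma^2\operatorname{tr}(\widehat\Sigma)/n$ and $\mathbb E\|\varepsilon\|^2=n\sigma^2$. Minimizers in (1) exist because $Q_2$ is continuous and coercive. Expanding the square gives

$$L_n(\beta^*+\Delta)-L_n(\beta^*)=\tfrac12\Delta^\top\widehat\Sigma\Delta-z^\top\Delta.\tag{2}$$

**Lemma 2.2** (Global bound)**.** *Let $\tau>0$, $a\ne0$, $b\in\mathbb R$ and $d=|b-a|/|a|$. Then*

$$\rho_\tau(a)-\rho_\tau(b)\le d+\rho_\tau(a)\,d^2.$$

*Proof.* For $d\ge1$ this holds because $\rho_\tau\ge0$. For $d<1$, Bernoulli's inequality and $(1-d)|a|\le|b|$ give

$$\Big(1+\frac{|a|}\tau\Big)^{1-d^2}\le1+(1+d)(1-d)\frac{|a|}\tau\le e^d\Big(1+\frac{|b|}\tau\Big).$$

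Take logarithms. □

*Remark* 2.3. The chord bound from concavity is $\rho_\tau(a)\,d$. It puts the large factor $\rho_\tau(a)$ on the linear term, where it would spoil the rate. Lemma 2.2 moves that factor to the quadratic term, where the loss can absorb it.

## 3. Selection with small pilot weights

**Theorem 3.1** (Pilot tolerance; GGG, Theorem 6.1)**.** *Under Assumption 2.1, suppose that*

*(i)* $\zeta_n\to0$ *and* $\zeta_n\log(1/\underline\tau_n)\to0$*;*

*(ii)* $\bar\tau_n\to0$*;*

*(iii)* $\sqrt n\,\zeta_n/(\bar\tau_n+n^{-1/2})\to\infty$.

*Then $\|\widehat\beta-\beta^*\|=O_p(n^{-1/2}+\zeta_n)$ and $\mathbb P(\widehat S=S)\to1$ for every sequence of global minimizers of $Q_2$.*

*Proof.* Write $\Delta=\widehat\beta-\beta^*$, $r_n=n^{-1/2}+\zeta_n$, and $d_j=|\Delta_j|/|\beta_j^*|$ for $j\in S$.

*Rate.* In $Q_2(\widehat\beta)\le Q_2(\beta^*)$, use (2), drop the penalty on $N$, and apply Lemma 2.2 on $S$:

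$$\tfrac12\Delta^\top\widehat\Sigma\Delta-\sum_{j\in S}\zeta_n\rho_{\tau_j}(\beta_j^*)\,d_j^2\ \le\ z^\top\Delta+\zeta_n\sum_{j\in S}d_j.\tag{3}$$

By (i), $\zeta_n\rho_{\tau_j}(\beta_j^*)\le\zeta_n\log(1+|\beta_j^*|)+\zeta_n|\log\underline\tau_n|\to0$. So (3) gives $\{\tfrac12\lambda_{\min}(C)-o_p(1)\}\|\Delta\|^2\le O_p(r_n)\|\Delta\|$, and $\|\Delta\|=O_p(r_n)$. In particular $\mathbb P(S\subseteq\widehat S)\to1$.

*Exclusion.* If $k\in N$ and $\widehat\beta_k\ne0$, then $\partial_kQ_2(\widehat\beta)=0$, so

$$\zeta_n=(\tau_k+|\Delta_k|)\,\big|z_k-(\widehat\Sigma\Delta)_k\big|.\tag{4}$$

The right side is $O_p\{(\bar\tau_n+r_n)r_n\}$, and by (i) to (iii),

$$(\bar\tau_n+r_n)r_n=\frac{\bar\tau_n+n^{-1/2}}{\sqrt n}+\zeta_n(\bar\tau_n+2n^{-1/2}+\zeta_n)=o_p(\zeta_n).$$

Hence the probability of (4) tends to zero for each of the finitely many $k\in N$. □

*Remark* 3.2. The proof uses only $Q_2(\widehat\beta)\le Q_2(\beta^*)$ and stationarity in the nonzero coordinates. The theorem therefore holds for every stationary point whose objective is at most $Q_2(\beta^*)$.

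## 4. Sharpness

Theorem 3.1 does not depend on this section. We first treat the two converse results of GGG together.

**Proposition 4.1** (Expensive inputs are dropped)**.** *Let $P_1,\dots,P_p$ be possibly random functions on $[0,\infty)$ that are concave, nondecreasing, zero at zero and differentiable on $(0,\infty)$. Let $\widehat\beta$ minimize $L_n(\beta)+\sum_kP_k(|\beta_k|)$. Under Assumption 2.1, if $P_j(1)\to\infty$, then $\mathbb P(\widehat\beta_j=0)\to1$.*

*Proof.* Suppose $t=|\widehat\beta_j|>0$. Comparison with $\beta=0$ gives $P_j(t)\le L_n(0)$ and $\|y-X\widehat\beta\|\le\|y\|$. Stationarity then gives

$$P_j'(t)=|X_j^\top(y-X\widehat\beta)|/n\le K_n,\qquad K_n=\|X_j\|\,\|y\|/n.\tag{5}$$

By concavity, $P_j(1)\le P_j(t)+(1-t)P_j'(t)\le L_n(0)+K_n$. Since $L_n(0)+K_n=O_p(1)$, this has probability tending to zero. □

**Corollary 4.2** (GGG, Propositions 6.2 and 6.3)**.** *Under Assumption 2.1, let $j\in S$. Then $\mathbb P(\widehat\beta_j=0)\to1$ for the adaptive LASSO if $\zeta_n/\tau_j\to\infty$, and for L-PASSO if $\zeta_n\log(1/\tau_j)\to\infty$. In either case, $\widehat S\ne S$ and $\|\widehat\beta-\beta^*\|\ge|\beta_j^*|$ with probability tending to one.*

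*Proof.* The two values of $P_j(1)$ are $\zeta_n/\tau_j$ and $\zeta_n\log(1+1/\tau_j)$. □

*Remark* 4.3. For L-PASSO, GGG also assume that $\zeta_n$ is bounded, which is not needed here. As they note, the adaptive LASSO's threshold is sharp as well. Comparing its objective at $\widehat\beta$ and $\beta^*$ gives $\frac12\Delta^\top\widehat\Sigma\Delta\le(\|z\|+\sqrt p\,\zeta_n/\underline\tau_n)\|\Delta\|$, so it keeps all relevant inputs with probability tending to one when $\zeta_n/\underline\tau_n\to0$.

These results leave open the case in which $\zeta_n\log(1/\tau_j)$ has a finite positive limit. For one small weight, inequality (3) is accurate enough to locate the transition.

**Proposition 4.4** (Exact threshold)**.** *Under Assumption 2.1, fix $j\in S$. Suppose $\zeta_n\to0$, $\zeta_n\log(1/\tau_j)\to c\in(0,\infty)$, and $\zeta_n\log(1/\tau_k)\to0$ for every $k\ne j$. Let $\widehat\beta$ be any global minimizer of $Q_2$, and put*

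$$c^*=\frac{\beta_j^{*2}}{2(C^{-1})_{jj}}.$$

*(a) If $c<c^*$ and (ii) and (iii) hold, then both conclusions of Theorem 3.1 hold.*

*(b) If $c>c^*$, then $\mathbb P(\widehat\beta_j=0)\to1$.*

*Proof.* For $k\ne j$ and fixed $t$, we have $\zeta_n\rho_{\tau_k}(t)\le\zeta_n\log(1+|t|)+\zeta_n|\log\tau_k|\to0$. Also $\tau_j\to0$, and

$$\zeta_n\rho_{\tau_j}(t)=\zeta_n\log(1/\tau_j)+\zeta_n\log(\tau_j+|t|).\tag{6}$$

(a) By (6), $\zeta_n\rho_{\tau_j}(\beta_j^*)\to c$. The Cauchy–Schwarz inequality gives $\Delta_j^2\le(C^{-1})_{jj}\,\Delta^\top C\Delta$, that is, $c^*d_j^2\le\frac12\Delta^\top C\Delta$. So the left side of (3) is at least

$$\big\{\tfrac12(1-c/c^*)\lambda_{\min}(C)-o_p(1)\big\}\|\Delta\|^2.$$

The rest of the proof of Theorem 3.1 applies unchanged.

(b) Let $b=\beta^*-\beta_j^*C^{-1}e_j/(C^{-1})_{jj}$, where $e_j$ is the $j$th unit vector. Then $b_j=0$ and $\frac12(b-\beta^*)^\top C(b-\beta^*)=c^*$, so

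$$Q_2(\widehat\beta)\le Q_2(b)=L_n(\beta^*)+c^*+o_p(1).$$

By (2), $L_n(\widehat\beta)\ge L_n(\beta^*)-\frac12z^\top\widehat\Sigma^{-1}z=L_n(\beta^*)-o_p(1)$. On the event $\{\widehat\beta_j\ne0\}$, (5) gives $\tau_j+|\widehat\beta_j|\ge\zeta_n/(1+K_n)$. Since $\zeta_n\log\{\zeta_n/(1+K_n)\}\to0$, (6) shows that $Q_2(\widehat\beta)\ge L_n(\beta^*)+c-o_p(1)$ on that event. As $c>c^*$, its probability tends to zero. □

*Remark* 4.5. The constant $c^*$ is the limiting increase in loss when input $j$ is removed and the others are refitted. This makes precise an observation in simulation E of GGG. In that design $c^*=1/2$, and they report that the input was kept in every run at $c=0.3$ and in none at $c=1$.

## 5. Discussion

**Relation to the original proof.** The table lists what each argument uses.

| step | GGG | this paper |
|---|---|---|
| consistency | first pass through the basic inequality | not needed |
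| localization | relevant estimates bounded away from zero | not needed |
| rate | second pass, with a local Lipschitz bound | one pass, with Lemma 2.2 |
| exclusion | deletion comparison and a lower bound on $\rho_\tau$, taken from the proof of their Theorem 5.1 | $\partial_kQ_2(\widehat\beta)=0$ |
| converses | a norm bound on $\widehat\beta$, then two deletion arguments, one split into cases at $\sqrt{\tau_j}$ | one tangent line |

Removing the consistency step is also what yields Proposition 4.4(a). That step treats $\zeta_n\rho_{\tau_j}(\beta_j^*)$ as an additive error, which has to vanish. In (3) the same quantity multiplies $d_j^2$, so it only has to be smaller than the curvature of the loss.

**Limitations.** Like the theorem they reprove, our results concern fixed dimension and fixed signals. We do not treat the separate high-dimensional results of GGG. The exact threshold is proved for one exponentially small weight, and the boundary case $c=c^*$ is not covered.
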